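\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Kb}{\overline{K}}
\newcommand{\lie}{\mathfrak{g}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The product rule and factorization\\ into products of linear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koiran and Ressayre showed that one can decide in randomized polynomial
time whether a homogeneous polynomial of known degree, given by a black
box over a field of characteristic 0, is a product of powers of linearly
independent linear forms over the algebraic closure. The decision takes
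only arithmetic operations and equality tests, and finding the forms
reduces to matrix diagonalization. Their proof is based on Lie algebras.

We give a simpler proof, through a different algorithm with the same
guarantees. The algorithm restricts the polynomial and its first
derivatives to one random line. Its correctness follows from the product
rule and the Schwartz--Zippel lemma. With one step deleted, it also
handles linearly dependent forms.
\end{abstract}

\section{Introduction}

Let $K$ be a field of characteristic 0, and let $f\in K[x_1,\ldots,x_n]$
be a nonzero homogeneous polynomial of known degree $d\geq 1$, accessible
only through its values. We wish to know whether
\begin{equation}\label{problem}
f(x)=\lambda\, l_1(x)^{\alpha_1}\cdots l_n(x)^{\alpha_n}
\end{equation}
for some linearly independent linear forms $l_i$ over $\Kb$, some
exponents $\alpha_i\geq 1$ and some constant $\lambda\neq 0$. If so, we
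wish to find the forms and the exponents. (Over $\Kb$ the constant can be
absorbed into $l_1$.) This problem arises in Kayal's algorithm for Waring
decomposition~\cite{kayal11}. The main theorem of Koiran and
Ressayre~\cite[Theorem~15]{KR} solves it in randomized polynomial time,
by a reduction to matrix diagonalization. The purpose of this paper is to
give a shorter and more elementary proof of that result.

The idea is as follows. If the zero set of $f$ is a union of hyperplanes,
a random line meets each of them, and the gradient of $f$ at an
intersection point is the equation of the hyperplane. For a repeated
factor this gradient vanishes, but dividing by a univariate gcd repairs
the defect. The same recipe can be applied to \emph{any} $f$. It always
yields a product of linear forms $F$, and the values of $F$ are
determinants with entries in $K$. It only remains to compare $f$ and $F$
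at a random point.

\subsection{Connection with elimination theory}

The formula by which we recover the linear forms is classical. It goes
back to Kronecker~\cite{kronecker}, who obtained the solutions of a
polynomial system by differentiating an eliminant that splits into linear
factors; see~\cite{GLS} and~\cite[Section~3.1]{JKSS} for modern accounts.
The version with multiplicities is the rational univariate representation
of Alonso, Becker, Roy and W\"ormann~\cite{ABRW} and
Rouillier~\cite{rouillier}. In that setting the polynomial is known in
advance to split. Our contribution is the observation that this formula,
applied to an arbitrary black box and followed by one resultant test,
gives the whole theorem of Koiran and Ressayre, including its decision
part.

\subsection{Comparison with previous proofs}

The proof in~\cite{KR} attaches to $f$ the Lie algebra of its stabilizer.
It determines the Lie algebra of a monomial, proves a converse, and
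transports both statements by conjugation. The Lie algebra is computed by
a method of Kayal~\cite{kayal12}, from a linear system in $n^2$ unknowns.
A basis is then tested for commutation and diagonalizability, and is
simultaneously diagonalized. Koiran and Skomra~\cite{KS} derandomized this
method for inputs that are known to factor. More recently, Huang, Liu,
Xiang and Ye~\cite{HLXY} treated products of independent forms over
$\mathbb{C}$ by means of the center of $\log f$. This is the space of
matrices $X$ such that $\mathrm{Hess}(\log f)X$ is symmetric, and the
factors are obtained from its orthogonal idempotents.

Both approaches compute a space of matrices, show that its structure
characterizes the polynomials of the form~(\ref{problem}), and split it.
We need none of these three steps. In particular we have no converse to
prove, because our candidate $F$ is a product of linear forms by
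construction.

There are other ways to find linear factors. The general algorithm of
Kaltofen and Trager~\cite{KT} and the algorithm of~\cite[Section~5]{KR}
call a bivariate factorization algorithm, which we do not need. The
hyperplane algorithm of~\cite[Section~6]{KR} is the closest to ours in
spirit. It intersects the zero set with $n-1$ lines and then sorts the
intersection points into hyperplanes. For this it must compute roots and
may have to query $f$ at irrational points. With derivatives, one line is
enough and there is nothing to sort. The genericity condition on our line
and the final check at a random point are standard, and both have
counterparts in those two sections of~\cite{KR}.

\subsection{Model of computation}

We use the model of~\cite{KR}. We count calls to the black box, arithmetic
operations and equality tests, and ``polynomial'' means polynomial in $n$
and $d$. As in~\cite{KR}, the algorithm may err with small probability,
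the black box is queried at integer points only, and the decision is
reached by computing in $K$. Only the output of the factors requires
eigenvalues, and we need those of a single matrix of size $n$. We do not
analyze bit complexity.

\subsection{Organization of the paper}

Section~\ref{background} collects the standard facts that we use. The
candidate $F$ is constructed in Section~\ref{line}, and the main theorem is
proved in Section~\ref{factorization}. These three sections form the whole
proof. Appendix~\ref{calls} lowers the number of calls to the black box to
$O(dn^2)$.

Theorem~15 of~\cite{KR} is worded as a statement about one particular
algorithm, and our simplification comes from replacing that algorithm. So
that the literal statement is covered as well, Appendix~\ref{lieapp}
verifies the original algorithm by a condensed form of the original
argument.

\section{Background}\label{background}

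Random points will have independent coordinates, uniformly distributed in
$S=\{1,\ldots,N\}$. The only result that we quote is the Schwartz--Zippel
lemma~\cite{schwartz,zippel}.

\begin{lemma}\label{SZ}
A nonzero polynomial $P$ with coefficients in $\Kb$ vanishes at a random
point with probability at most $\deg(P)/N$.
\end{lemma}

We also use two textbook facts about a polynomial $p\in K[t]$ with distinct
roots $\mu_1,\ldots,\mu_k\in\Kb$ of multiplicities
$\alpha_1,\ldots,\alpha_k$. First, since $K$ has characteristic 0,
\begin{equation}\label{gcd}
\gcd(p,p')=\prod_{i=1}^k (t-\mu_i)^{\alpha_i-1}.
\end{equation}
Second, let $C$ be the companion matrix of $p$ (made monic). Putting $C$ in
triangular form over $\Kb$ shows that for every polynomial $v$,
\begin{equation}\label{res}
\det v(C)=\prod_{i=1}^k v(\mu_i)^{\alpha_i}.
\end{equation}
Up to normalization, this is the resultant of $p$ and $v$.

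\section{The product attached to a line}\label{line}

Let $a,b\in K^n$ with $f(a)\neq 0$. We restrict $f$ and its derivatives to
the line $b+ta$:
$$p(t)=f(b+ta),\qquad q_j(t)=\frac{\partial f}{\partial x_j}(b+ta)
\quad (1\leq j\leq n).$$
The polynomial $p$ has degree $d$, with leading coefficient $f(a)$. We
define $\mu_i$, $\alpha_i$, $k$ and $C$ from $p$ as in
Section~\ref{background}. Let $g=\gcd(p,p')$, which has degree $d-k$. Let
$u_j$ be the quotient in the Euclidean division of $q_j$ by $g$, so that
$\deg u_j<k$. Finally, set
$$u(t,x)=\sum_{j=1}^n u_j(t)x_j,\qquad l_i(x)=u(\mu_i,x),\qquad
F(x)=\prod_{i=1}^k l_i(x)^{\alpha_i}.$$
Although $F$ is defined from the roots of $p$, we can work with it without
knowing them. Let $U$ be the $k\times n$ matrix whose $j$-th column lists
the coefficients of $1,t,\ldots,t^{k-1}$ in $u_j$.

\begin{lemma}\label{rational}
We have $F(x)=\det u(C,x)$, and the family $l_1,\ldots,l_k$ has the same
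rank as $U$.
\end{lemma}
\begin{proof}
The first claim is~(\ref{res}). The coefficient matrix of the $l_i$ is
$VU$, where $V$ is the Vandermonde matrix of the $\mu_i$, and $V$ is
invertible.
\end{proof}

Next we show that if $f$ has a factorization into linear forms, this
construction finds it.

\begin{proposition}\label{key}
Suppose that $f$ is a constant multiple of
$L_1^{\beta_1}\cdots L_m^{\beta_m}$, where the $L_i$ are pairwise
nonproportional linear forms over $\Kb$ and $\beta_i\geq 1$. For random
$a$ and $b$, the following holds with probability at least $1-d^2/N$:
$f(a)\neq0$, $k=m$, and after renumbering, $\alpha_i=\beta_i$ and $l_i$ is
a nonzero multiple of $L_i$ for every $i$.
\end{proposition}
\begin{proof}
The polynomial
$$\prod_i L_i(a)\prod_{i<h}\bigl(L_i(a)L_h(b)-L_h(a)L_i(b)\bigr)$$
in the coordinates of $a$ and $b$ is nonzero, since no two of the forms are
proportional. Its degree is $m^2\leq d^2$. By Lemma~\ref{SZ} it suffices to
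treat the pairs $(a,b)$ where it does not vanish.

Rescale the forms so that $L_i(a)=1$. Then $f=f(a)\prod_i L_i^{\beta_i}$,
the numbers $L_i(b)$ are distinct, and $L_i(b+ta)=t+L_i(b)$. Hence $k=m$,
and we may take $\mu_i=-L_i(b)$ and $\alpha_i=\beta_i$. By the product rule
and~(\ref{gcd}),
\begin{align*}
\sum_{j=1}^n q_j(t)x_j
&=f(a)\sum_{i=1}^k\alpha_iL_i(x)\,(t-\mu_i)^{\alpha_i-1}
  \prod_{h\neq i}(t-\mu_h)^{\alpha_h}\\
&=g(t)\cdot f(a)\sum_{i=1}^k\alpha_iL_i(x)\prod_{h\neq i}(t-\mu_h).
\end{align*}
So $g$ divides every $q_j$, and the cofactor of $g$ on the last line is
$u(t,x)$. At $t=\mu_i$ only its $i$-th term survives:
\[
l_i(x)=\Bigl(f(a)\,\alpha_i\prod_{h\neq i}(\mu_i-\mu_h)\Bigr)L_i(x).
\]
The constant in parentheses is nonzero.
\end{proof}

For instance, take $f=x_1^2x_2$, $a=(1,1)$ and $b=(0,1)$. Then
$p=t^2(t+1)$, $g=t$ and $u=2(t+1)x_1+tx_2$. The roots $0$ and $-1$ give
$F=(2x_1)^2(-x_2)$.

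\section{Factorization into products of linear forms}\label{factorization}

\subsection{Independent forms}

With the notation of Section~\ref{line}, our algorithm is as follows. Steps
1 to 4 make the decision, and step 5 produces the factors.
\begin{enumerate}
\item Draw three random points $a,b,c\in S^n$. Reject if $f(a)=0$.
\item Compute $p$ and the $q_j$ by interpolation. Deduce $g$,
$k=d-\deg g$ and the $u_j$.
\item Reject unless $k=n$ and $\det U\neq 0$.
\item Compute $F(a)=\det u(C,a)$ and $F(c)=\det u(C,c)$. Accept if
$$F(a)\neq 0\quad\text{and}\quad F(a)f(c)=f(a)F(c),$$
and reject otherwise.
\item After acceptance, compute the roots $\mu_i$ of $p/g$ and their
multiplicities $\alpha_i$ in $p$. Output
$$f(x)=\frac{f(a)}{F(a)}\prod_{i=1}^k u(\mu_i,x)^{\alpha_i}.$$
\end{enumerate}

\begin{theorem}\label{main}
Let $K$ be a field of characteristic 0, and let $f\in K[x_1,\ldots,x_n]$ be
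a nonzero homogeneous polynomial of known degree $d\geq1$, given by a black
box. With probability at least $1-d^2/N$, this algorithm rejects if $f$ has
no factorization of the form~(\ref{problem}) over $\Kb$, and otherwise
accepts and outputs such a factorization.

Steps 1 to 4 take $\poly(n,d)$ calls to the black box, all at integer
points, and $\poly(n,d)$ arithmetic operations and equality tests in $K$.
Step~5 takes the eigenvalues of one diagonalizable matrix in $M_n(K)$, and
$\poly(n,d)$ operations in the field that they generate.
\end{theorem}
\begin{proof}
Suppose that $f$ is of the form~(\ref{problem}). By Proposition~\ref{key},
with probability at least $1-d^2/N$ we have $f(a)\neq0$ and $k=n$, the
$l_i$ are independent, and $F$ is a nonzero multiple of $f$. Then step~3 is
passed by Lemma~\ref{rational}, step~4 accepts whatever $c$ is, and the
output is correct.

Suppose now that $f$ is not of the form~(\ref{problem}). Fix any $a,b$ for
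which step~4 is reached with $F(a)\neq 0$. By step~3 and
Lemma~\ref{rational}, $F$ is of the form~(\ref{problem}). The polynomial
$F(a)f(x)-f(a)F(x)$ is therefore nonzero. It vanishes at $c$ with
probability at most $d/N$, and this bounds the probability of acceptance.

It remains to count operations. Let $e_j$ be the $j$-th basis vector. The
bivariate polynomial
$$f(b+ta+se_j)=p(t)+s\,q_j(t)+s^2(\cdots)$$
can be interpolated from its values on $\{0,\ldots,d\}^2$, and this gives
$p$ and $q_j$. The rest of steps 1 to 4 consists of one gcd, $n$ divisions,
three determinants and the evaluation of two univariate polynomials at the
$d\times d$ matrix $C$. At step~5, the polynomial $p/g$ has $k$ simple
roots. They are the eigenvalues of its companion matrix, which is thus
diagonalizable, and $\alpha_i$ is found by repeated division of $p$ by
$t-\mu_i$.
\end{proof}

An error probability of at most $\epsilon$ is obtained with
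$N=\lceil d^2/\epsilon\rceil$. The complements to the main theorem given
in~\cite{KR} can be read off from $p$.

\begin{remark}\label{complements}
Consider a run that accepts and whose output is correct.
\begin{itemize}
\item[(i)] Let $K\subseteq\mathbb{K}\subseteq\Kb$ be an intermediate field,
as in~\cite[Remark~14]{KR}. A factorization~(\ref{problem}) exists over
$\mathbb{K}$ if and only if $p$ splits over $\mathbb{K}$. Indeed, if $f$
splits then so does its restriction $p$, and if the $\mu_i$ lie in
$\mathbb{K}$ then the output is defined over $\mathbb{K}$.
\item[(ii)] The multiset of exponents can be found without step~5
(compare~\cite[Proposition~16]{KR}). The degree of
$\gcd(p,p',\ldots,p^{(s)})$ is $\delta_s=\sum_i\max(\alpha_i-s,0)$, so
exactly $\delta_{s-1}-\delta_s$ exponents are at least $s$. In particular
we can test in $K$ whether all exponents are equal, which is the case
treated in~\cite[Theorem~13]{KR}.
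\end{itemize}
\end{remark}

\subsection{Arbitrary forms}

Linear independence played no role in Proposition~\ref{key}, so we can drop
it.

\begin{theorem}\label{dependent}
Let $K$ and $f$ be as in Theorem~\ref{main}, and delete step~3. With
probability at least $1-d^2/N$, the resulting algorithm decides correctly
whether $f$ is a product of linear forms over $\Kb$, and in that case
outputs a factorization. The complexity statements of Theorem~\ref{main}
still hold, with a matrix of size at most $d$ at step~5.
\end{theorem}
\begin{proof}
If $f$ is a product of linear forms, Proposition~\ref{key} shows that $F$
is a nonzero multiple of $f$ with probability at least $1-d^2/N$. If it is
not, then $F(a)f-f(a)F$ is nonzero whenever $F(a)\neq 0$, because $F$ is
such a product. We conclude as for Theorem~\ref{main}.
\end{proof}

If step~3 is replaced by the test $\operatorname{rank}U=k$, the same proof
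applies to products of powers of at most $n$ independent forms. No
preliminary reduction of the number of variables is needed.

\appendix

\section{Appendix: Calls to the black box}\label{calls}

As described above, the algorithm makes $O(nd^2)$ calls. Our proofs use
only two properties of $u_j\in K[t]$: its degree is less than $k$, and it
equals $q_j/g$ whenever $g$ divides $q_j$. We may therefore change step~2
as follows.

First interpolate $p$, with $d+1$ calls, and compute $g$ and $k$. Since
$\deg g=d-k$, we can choose $k$ integers in $\{0,\ldots,d-1\}$ that are not
roots of $g$. Let $u_j$ be the polynomial of degree less than $k$ that
agrees with $q_j/g$ at these integers. It has both properties. One value
$q_j(t)$ costs $d+1$ calls, by interpolation of $f(b+ta+se_j)$ in the
variable $s$. The total is $O(dnk)$ calls.

For problem~(\ref{problem}) we can reject as soon as we see that $k\neq n$,
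so $O(dn^2)$ calls are enough. The bound obtained
in~\cite[Appendix~A.1]{KR} for the Lie-algebraic algorithm is $O(dn^3)$.

\section{Appendix: The Lie-algebraic algorithm}\label{lieapp}

This appendix is not used above, and its ideas are those
of~\cite{KR,kayal12}. The Lie algebra of $f$ is
$$\lie_f=\{X\in M_n(\Kb):\ \nabla f(x)\cdot Xx=0\}.$$
It is defined by linear equations over $K$. The algorithm
of~\cite[Section~4.2]{KR} computes a basis of $\lie_f$, and accepts if this
basis consists of $n-1$ commuting diagonalizable matrices. It then finds a
matrix $A$ such that $A\lie_fA^{-1}$ is diagonal. It outputs the rows of
$A$ as linear forms, and as exponents the vector of sum $d$ orthogonal to
$A\lie_fA^{-1}$. Commuting diagonalizable matrices are simultaneously
diagonalizable, so correctness amounts to the next statement.

\begin{proposition}
Let $f$ be as in Theorem~\ref{main} and let $A\in GL_n(\Kb)$. We have
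$f=\lambda\prod_i(Ax)_i^{\alpha_i}$ for some $\lambda\neq0$ and some
$\alpha_i\geq1$ if and only if $A\lie_fA^{-1}$ is an $(n-1)$-dimensional
space of diagonal matrices. This space is then
$\{\diag(\nu):\alpha\cdot\nu=0\}$.
\end{proposition}
\begin{proof}
By the chain rule, $A\lie_fA^{-1}$ is the Lie algebra of $f(A^{-1}x)$, so
we may assume that $A=I$. If $f=\lambda x^\alpha$ with all
$\alpha_i\geq 1$, then
$$\frac{\nabla f(x)\cdot Xx}{f(x)}=\sum_{i,j}\alpha_iX_{ij}\frac{x_j}{x_i}.$$
This vanishes exactly when $X$ is diagonal and $\sum_i\alpha_iX_{ii}=0$.

Conversely, the derivation defined by $\diag(\nu)$ multiplies $x^\beta$ by
$\beta\cdot\nu$. The exponent vectors of $f$ thus lie on the line
orthogonal to $\lie_f$. They all have sum $d$, so there is only one, say
$\alpha$. If $\alpha_i=0$ for some $i$, then $n\geq2$ and
$x_j\,\partial f/\partial x_i=0$ for $j\neq i$. This would put a
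nondiagonal matrix in $\lie_f$.
\end{proof}

We turn to the implementation. Each point $z$ gives a linear equation
$\nabla f(z)\cdot Xz=0$ satisfied by $\lie_f$, whose coefficients are found
by interpolation. As long as the equations collected so far have a solution
outside $\lie_f$, a new random point lowers the dimension of their solution
space with probability at least $1-d/N$. Hence $n^2$ points yield $\lie_f$
with probability at least $1-n^2d/N$. Commutation is checked directly, and
a matrix with characteristic polynomial $\chi$ is diagonalizable if and
only if $\chi/\gcd(\chi,\chi')$ annihilates it.

After acceptance, no difference $\nu_i-\nu_j$ with $i\neq j$ vanishes
identically on the hyperplane $\alpha\cdot\nu=0$, because all entries of
$\alpha$ are positive. A random combination of the basis therefore has
distinct eigenvalues with probability at least $1-n^2/N$. Any matrix that
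diagonalizes it also diagonalizes the whole basis, which commutes with it.
Finally, $\alpha$ is the solution of a linear system, and $\lambda$ is
obtained from one nonzero value of $f$. Apart from the diagonalization, all
of this takes $\poly(n,d)$ operations.

\end{document}
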